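# Logarithmic Validation Complexity of Sample Reweighting with Perturbed Nonconvex ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel sample reweighting selects training weights on a validation set and fits a model by weighted empirical risk minimization (ERM). It is often argued that its validation complexity depends on the weights and not on the number $D$ of model parameters. We determine how far this is true for nonconvex models and real-valued weights.

As stated, it is false. For a two-layer ReLU network with hinge loss and weight decay, tuning three group weights can require $\Omega(D)$ validation samples. Adding a random quadratic of size $\eta$ to the training objective changes the answer. For any bounded continuous loss on a compact parameter set, and any $k$-dimensional family of weights, all near-global minimizers then have validation gap $O\big(\sqrt{k\log(D\Lambda m/\eta)/m}\big)$. Here $m$ is the validation size, $\Lambda$ is the Lipschitz constant of the outer risk, and "near" means within an inverse polynomial in $D,\Lambda,m,1/\eta$.

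For $k\le D^{1/3}$, no perturbation of bounded size chosen independently of the problem can remove the factor $\log D$. We also show that, for fixed $k$, polynomially many global inner solves solve the perturbed bilevel problem to inverse polynomial accuracy.

## 1. Introduction

Models trained by ERM often rely on spurious features and fail under distribution shift. Invariant risk minimization (Arjovsky et al., 2019) and group distributionally robust optimization (Sagawa et al., 2020) respond by minimizing an out-of-distribution (OOD) risk over the parameters. A large network can overfit that risk too.

Zhou et al. (2022) proposed MAPLE, which searches over sample weights instead. The inner loop runs weighted ERM, and the outer loop evaluates the OOD risk on a validation set. Their central claim is that the complexity of this search is governed by the weight space, whatever the model size. Their Theorem 4.6 supports the claim with a bound of order $\sqrt{\log|\mathcal W|/m}$. It assumes that the weight space $\mathcal W$ is finite and that each weight determines one model.

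Both assumptions matter for a nonconvex model. Its minimizer can jump when the weights move slightly, so a grid of weights need not represent the continuum. The weights also need not determine the model. Tie-breaking, warm starts and penalty methods can all let the validation set choose among near-minimizers, and counting the bits of the weights then gives no guarantee. The general bounds that avoid these assumptions grow polynomially with $D$ (Nguyen & Nguyen, 2026).

We show that the dependence on $D$ is real, and that slightly randomizing the center and coefficient of weight decay reduces it exponentially. We call this randomization *jitter*. Our contributions are as follows:

- **A bound for arbitrary nonconvex models.** With jitter, and for a Lipschitz outer risk, the bound of Zhou et al. holds with $|\mathcal W|$ replaced by a covering number at inverse polynomial scale. It covers all minimizers of that accuracy at once (Theorem 4.2).
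- **A reduction to finitely many weights.** With jitter, one fixed finite set of weights approximately reproduces every model reachable with real weights. Its size is polynomial for fixed $k$ (Theorem 4.3).
- **Necessity of jitter.** Without it, $k+2$ group weights can make a ReLU network of width $k$ shatter $\Omega(D)$ inputs (Theorem 5.2).
- **Necessity of the logarithm.** For models stored in $D$ bits and $k\le D^{1/3}$, every bounded problem-independent perturbation leaves worst-case complexity $\Omega(k\log D)$ (Theorem 5.3).

These results concern global minimizers, exact or approximate, as in the bilevel formulation. They do not cover arbitrary local minima.

## 2. Related Work

**Reweighting.** Ren et al. (2018) learn sample weights from validation data, and Zhou et al. (2022) develop this approach for OOD risks. Ivanova & Ablin (2023) analyze failures of the optimization dynamics. Bao et al. (2021) give stability bounds for specific gradient-based outer loops. Our upper bound allows any outer loop.

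**Hyperparameter Tuning.** The closest results are the pseudo-dimension bounds of Balcan et al. (2025), Le et al. (2026) and Nguyen & Nguyen (2026). They treat structured objectives, such as piecewise polynomial ones, and their general bounds are polynomial in $D$. They also let the training problem vary across instances, while we fix one training set. In our setting, Theorem 4.2 needs no algebraic structure and is logarithmic in $D$, at the price of jitter. Bolte et al. (2024) show that nonconvex bilevel programs are intractable in the worst case, and Mairal & Yu (2012) construct exponentially long Lasso paths.

**Random Perturbations.** Random linear objectives isolate discrete optima (Mulmuley et al., 1987) and give small Pareto sets in discrete problems (Röglin & Teng, 2009; Moitra & O'Donnell, 2011). Our noise density is the one used for objective perturbation by Chaudhuri et al. (2011). The idea of shifting the noise toward a candidate to make it optimal appears in Neel et al. (2020), for discrete parameter sets.

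On continuous sets, Suggala & Netrapalli (2020) and Block et al. (2024) prove stability of perturbed minimizers with additive errors. Such errors are too large for a union bound over a net of weights. Our main tool is a *multiplicative* isolation inequality on arbitrary compact sets. It combines the shifting idea with the expansion property of monotone maps (Minty, 1962).

## 3. Preliminaries

**Notations.** Fix a training set of size $n$, and let $\ell_i(\theta)$ be the loss of parameter $\theta$ on sample $i$. For weights $w\in\mathbb R_+^n$ and a regularizer $r$, write
$$\mathcal L(\theta;w)=\frac1n\sum_{i=1}^n w_i\ell_i(\theta)+r(\theta).$$

**Assumption 3.1.** The parameter set $\Theta$ is a nonempty compact subset of the unit ball of $\mathbb R^D$. The functions $\ell_i:\Theta\to[0,1]$ and $r:\Theta\to\mathbb R$ are continuous.

**Assumption 3.2.** The OOD risk $\widehat{\mathcal R}(\theta)$ is bounded and is computed from $m$ independent validation samples. It is $\Lambda$-Lipschitz in $\theta$, and replacing one sample changes it by at most $M/m$. We write $\mathcal R(\theta)=\mathbb E\widehat{\mathcal R}(\theta)$.

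The bounded difference condition is that of Zhou et al. Other radii and loss ranges are handled by rescaling.

**Search Spaces.** Let $\mathcal W\subset\mathbb R_+^n$ be compact, with distance $\mathrm{dist}(w,w')=\|w-w'\|_1/n$. Let $N(\delta)$ be the size of a smallest $\delta$-net of $\mathcal W$. We call $\mathcal W$ *$k$-dimensional with constant $A\ge1$* if $N(\delta)\le(A/\delta)^k$ for all $\delta\in(0,1]$. For weights in $[0,B]$ with $B\ge1$, examples are:

- $k$ group weights, with $A=B$;
- weights supported on at most $k$ samples, as in sparse MAPLE, with $A=nB$;
- weight functions from a class of pseudo-dimension $k$, with $A=O(B)$ (Haussler, 1995).

Our upper bounds use only one property of the weights. For all $\theta,\theta'$,
$$\big|[\mathcal L(\theta;w)-\mathcal L(\theta';w)]-[\mathcal L(\theta;w')-\mathcal L(\theta';w')]\big|\le \mathrm{dist}(w,w').\tag{1}$$
They therefore apply to any other hyperparameters satisfying (1).

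## 4. Sample Reweighting with Jitter

### 4.1 Bilevel Formulation

Fix $\eta\in(0,1]$ and put $\sigma=\eta/(2D+2)$. Draw $\xi=(g,\gamma)\in\mathbb R^D\times\mathbb R$ once, independently of the data, with density $q(\xi)\propto e^{-\|\xi\|/\sigma}$. The jitter is
$$p_\xi(\theta)=-\langle g,\theta\rangle+\frac\gamma2\|\theta\|^2 .$$
Since $\mathbb E\|\xi\|=(D+1)\sigma$, we have $\mathbb E\max_\Theta|p_\xi|\le\eta$. If $r$ is weight decay with coefficient $\lambda$, the jitter changes the coefficient to $\lambda+\gamma$ and moves the center to $g/(\lambda+\gamma)$.

A *$\delta$-minimizer* of a function is a point whose value is within $\delta$ of the minimum over $\Theta$. Let $S_\delta(w)$ be the set of $\delta$-minimizers of $\mathcal L(\cdot;w)+p_\xi$, and let $S_\delta(\mathcal W)=\bigcup_{w\in\mathcal W}S_\delta(w)$. The bilevel problem is
$$\min_{w\in\mathcal W,\ \theta}\ \widehat{\mathcal R}(\theta)\qquad\text{s.t.}\quad\theta\in S_0(w).\tag{2}$$

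### 4.2 Theoretical Analysis on Nonconvex Case

#### 4.2.1 Isolation

For $B\subset\Theta$, let $B^\rho$ be the set of points of $\Theta$ within distance $\rho$ of $B$.

**Lemma 4.1 (Multiplicative isolation).** *Let $F:\Theta\to\mathbb R$ be continuous, let $\delta,s>0$, and put $\rho=\sqrt{2\delta/s}$. For every closed $B\subset\Theta$,*
$$\mathbb P\big(\text{some $\delta$-minimizer of }F+p_\xi\text{ lies in }B\big)\le e^{\sqrt2 s/\sigma}\ \mathbb P\big(\text{all minimizers of }F+p_\xi\text{ lie in }B^\rho\big).$$

There is no additive error. The lemma thus remains useful when $B$ is exponentially unlikely to be hit, as is the set of models that overfit a validation set.

#### 4.2.2 Finite Sample

**Theorem 4.2 (Uniform generalization).** *Under Assumptions 3.1 and 3.2, let $\delta>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over the jitter and the validation set,*
$$\sup_{\theta\in S_\delta(\mathcal W)}|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\mathcal E:=M\sqrt{\frac{\ln(2N(\delta)/\beta)}{2m}}+4\Big(\frac{\Lambda^2M^2\delta}{\sigma m}\Big)^{1/4}.$$
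*On this event, every $\hat\theta\in S_\delta(\mathcal W)$ whose validation risk exceeds the value of (2) by at most $\epsilon$ satisfies*
$$\mathcal R(\hat\theta)\le\min_{\theta\in S_0(\mathcal W)}\mathcal R(\theta)+\epsilon+2\mathcal E .$$
*In particular, if $\mathcal W$ is $k$-dimensional with constant $A$ and $\delta=\min\{1,\ \eta M^2/(512(D+1)\Lambda^2m)\}$, then*
$$\mathcal E\le M\sqrt{\frac{k\ln(A/\delta)+\ln(2/\beta)}{2m}}+\frac M{\sqrt m}.\tag{3}$$

The model enters (3) only through $\ln D$ and $\ln\Lambda$. Both loops may use the validation set in any way, provided that the output lies in $S_\delta(\mathcal W)$.

For deep networks with real parameters, $\ln\Lambda$ can grow with depth. For a model stored in $D$ bits, one can instead take $\Theta=\{\pm D^{-1/2}\}^D$ and jitter the bits. Every $[0,1]$-valued risk then has $\Lambda\le\sqrt D/2$. In this form, (3) covers every architecture and discontinuous losses such as classification error.

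The benchmark in Theorem 4.2 is the jittered problem. Each jittered minimizer is a $2\max|p_\xi|$-minimizer of the original objective. So if some weight makes all such near-minimizers good, the benchmark is good as well. Theorem 5.2 shows that the exact unperturbed benchmark cannot be matched at this rate.

### 4.3 Finitely Many Weights Suffice

**Theorem 4.3.** *Under Assumption 3.1, let $\varepsilon,\beta\in(0,1)$ and set*
$$\delta=\frac{\sigma\varepsilon^2}{16D^3},\qquad\tau=\frac{\delta}{\lceil33N(\delta)/\beta\rceil}.$$

*(a) The expected number of sets of diameter $\varepsilon$ needed to cover $S_\delta(\mathcal W)$ is at most $12N(\delta)$.*

*(b) Let $\mathcal W_0$ be a $\tau$-net of $\mathcal W$. With probability at least $1-\beta$, for every $\theta\in S_0(\mathcal W)$ there is $w_0\in\mathcal W_0$ such that all of $S_\tau(w_0)$ lies within $2\varepsilon$ of $\theta$.*

Suppose we solve the inner problem globally to accuracy $\tau$ at each point of $\mathcal W_0$, breaking ties arbitrarily. By (b), the best resulting model has validation risk at most the value of (2) plus $2\Lambda\varepsilon$. For $k$-dimensional $\mathcal W$, the number of inner solves is
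$$\beta^{-k}\big(2AD/(\eta\varepsilon)\big)^{O(k^2)}.$$

No fixed finite set of weights has this property without jitter. For example, take $\Theta=[-1,1]$, $\ell_1=(1+\theta)/2$ and $r=-w^*\theta/2$. The model $\theta=0$ is a minimizer only at the single weight $w^*$, which can be arbitrary.

## 5. Lower Bounds

In this section, predictions $f_\theta(x)$ are clipped to $[0,1]$, validation labels are in $\{0,1\}$, and $\widehat{\mathcal R}$ is the average of $|f_\theta(x)-y|$. We say that the search *shatters* $x_1,\dots,x_d$ if, for each $b\in\{0,1\}^d$, some $w\in\mathcal W$ makes *every* inner minimizer predict $b$ on these inputs. Shattering in this sense does not rely on tie-breaking. It implies the following standard bound.

**Lemma 5.1.** *Suppose that the search shatters $d$ fixed inputs with probability at least $\pi$ over the perturbation. For every procedure that selects $\hat\theta$ from $m$ i.i.d. validation samples, there is a validation distribution with*
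$$\mathbb E\Big[\mathcal R(\hat\theta)-\min_{\theta\in S_0(\mathcal W)}\mathcal R(\theta)\Big]_+\ge\frac\pi{16}\min\{1,\sqrt{d/m}\}.$$

### 5.1 ReLU Networks without Jitter

**Theorem 5.2.** *Let $d\ge k\ge1$. Consider the network $\sum_{j=1}^k\omega_j[\langle u_j,x\rangle]_+$ on $\mathbb R^{d+2k+2}$, which has $D=k(d+2k+3)$ parameters. Train it with hinge loss and weight decay $\|\theta\|^2/(2n)$, without jitter. There is a training set of $n=2d+4k+3$ samples in $k+2$ groups such that the search over group weights in $[0,1]^{k+2}$ shatters $kd\ge D/6$ inputs. All inputs have norm polynomial in $D$, and the minimizers used lie in the unit ball.*

For $k=1$, three weights require $\Omega(D/\varepsilon^2)$ validation samples to reach a small excess risk $\varepsilon$. After restricting to the unit ball and dividing the objective by a polynomial factor, the same instance satisfies our assumptions with $\Lambda=\mathrm{poly}(D)$. With jitter it therefore needs only $O(\varepsilon^{-2}\log(D/(\eta\varepsilon)))$ samples.

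For $k=d$, we have $n=O(\sqrt D)$. Zhou et al. motivate MAPLE by comparing 50,000 samples with 11.4 million parameters. At that parameter count, Theorem 5.2 gives fewer than 12,000 samples whose weights shatter 3.8 million inputs.

### 5.2 Arbitrary Perturbations

**Theorem 5.3.** *Let $k,b\ge1$ be integers, let $\eta\ge0$, and suppose that $D\ge\max\{6kb,\ 480\,\eta k^2b4^b\}$. Let $p$ be any random function on $\Theta=\{\pm D^{-1/2}\}^D$ with $\mathbb E\max|p|\le\eta$. There are a model on $\Theta$, a regularizer and $k$ training samples with the following property. With $p$ in place of the jitter, the search over $\mathcal W=[0,1]^k$ shatters $kb$ fixed inputs with probability at least $1/2$.*

If $k\le D^{1/3}$, $\eta\le1$ and $D$ is large, one can take $b=\Omega(\log D)$. Suppose also that $\eta$ and $\varepsilon\le1/64$ are bounded below by inverse polynomials in $D$. Combining Theorem 5.3 with Lemma 5.1 and (3), the worst-case validation size for expected excess risk $\varepsilon$ over $D$-bit models is
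$$\Theta\big(k\log D/\varepsilon^2\big).$$
In this range, jitter is optimal up to constants among perturbations whose law is fixed before the learning problem.

## 6. Conclusion

Searching over a few sample weights can be as hard to validate as searching over all the parameters of a ReLU network. A small jitter of weight decay reduces the dependence on the parameter count to a logarithm, for near-global minimizers and Lipschitz outer risks. In the worst case, that logarithm cannot be removed by any bounded problem-independent perturbation.

## References

- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Balcan, Nguyen, Sharma (2025). Sample complexity of data-driven tuning of model hyperparameters in neural networks with structured parameter-dependent dual function. Preprint.
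- Bao, Wu, Li, Zhu, Zhang (2021). Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*.
- Block, Bun, Desai, Shetty, Wu (2024). Oracle-efficient differentially private learning with public data. *NeurIPS*.
- Bolte, Le, Pauwels, Vaiter (2024). Geometric and computational hardness of bilevel programming. Preprint.
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- Ivanova, Ablin (2023). A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.
- Le, Nguyen, Nguyen (2026). Provably data-driven multiple hyper-parameter tuning with structured loss function. Preprint.
- Mairal, Yu (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
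- Moitra, O'Donnell (2011). Pareto optimal solutions for smoothed analysts. *STOC*.
- Mulmuley, Vazirani, Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- Neel, Roth, Vietri, Wu (2020). Oracle efficient private non-convex optimization. *ICML*.
- Nguyen, Nguyen (2026). Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.
- Ren, Zeng, Yang, Urtasun (2018). Learning to reweight examples for robust deep learning. *ICML*.
- Röglin, Teng (2009). Smoothed analysis of multiobjective optimization. *FOCS*.
- Sagawa, Koh, Hashimoto, Liang (2020). Distributionally robust neural networks for group shifts. *ICLR*.
- Suggala, Netrapalli (2020). Online non-convex learning: following the perturbed leader is optimal. *ALT*.
- Valiant, Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*.
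- Zhou, Lin, Pi, Zhang, Xu, Cui, Zhang (2022). Model agnostic sample reweighting for out-of-distribution learning. *ICML*. arXiv:2301.09819.

# Supplementary Materials

Sections A–C prove the upper bounds, and Sections D–F prove the lower bounds. Section G discusses future directions.

## A. Proof of Lemma 4.1

Write $F^\xi=F+p_\xi$. For every $z\in\mathbb R^D$,
$$F^{\xi+s(z,1)}(\theta)=F^\xi(\theta)+\frac s2\|\theta-z\|^2-\frac s2\|z\|^2.\tag{4}$$
Let $E$ and $E'$ be the events on the left and right sides of the lemma. We may assume that $B$ is nonempty.

Fix $\gamma$ and let $E_\gamma=\{g:(g,\gamma)\in E\}$. Let $Z(g)$ be the set of minimizers of $F^{(g,\gamma)}$ *over $B$*, and define
$$T_\gamma=\{g+sz:\ g\in E_\gamma,\ z\in Z(g)\}.$$
Both $E_\gamma$ and $T_\gamma$ are closed, by continuity and compactness.

**The shifted noise lies in $E'$.** If $g\in E_\gamma$, then every $z\in Z(g)$ is a $\delta$-minimizer of $F^{(g,\gamma)}$ over $\Theta$. Let $\theta$ minimize $F^{(g+sz,\gamma+s)}$. Comparing $\theta$ with $z$ in (4) gives
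$$\frac s2\|\theta-z\|^2\le F^{(g,\gamma)}(z)-F^{(g,\gamma)}(\theta)\le\delta.$$
Thus $\theta\in B^\rho$, and $T_\gamma\times\{\gamma+s\}\subset E'$.

**The shift does not decrease volume.** Take $z\in Z(g)$ and $z'\in Z(g')$. Adding their two optimality inequalities gives $\langle g-g',z-z'\rangle\ge0$. Hence
$$\|(g+sz)-(g'+sz')\|\ge\|g-g'\|.$$
So $\psi(g+sz)=g$ is a well-defined 1-Lipschitz map from $T_\gamma$ onto $E_\gamma$. Such a map does not increase Lebesgue measure. Applying this to the preimage of each superlevel set of $q(\cdot,\gamma)$, and integrating over the levels, gives
$$\int_{E_\gamma}q(g,\gamma)\,dg\le\int_{T_\gamma}q(\psi(h),\gamma)\,dh.$$

**The density changes little.** Since $\|z\|\le1$, the points $(\psi(h),\gamma)$ and $(h,\gamma+s)$ are at distance at most $\sqrt2s$. The function $\ln q$ is $1/\sigma$-Lipschitz. Therefore
$$\int_{E_\gamma}q(g,\gamma)\,dg\le e^{\sqrt2s/\sigma}\int\mathbf 1_{E'}(h,\gamma+s)\,q(h,\gamma+s)\,dh.$$
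Integrating over $\gamma$ proves the lemma. ∎

## B. Proof of Theorem 4.2

Let $\mathcal N$ be a smallest $\delta$-net of $\mathcal W$. By (1),
$$S_\delta(\mathcal W)\subset\bigcup_{w\in\mathcal N}S_{2\delta}(w).\tag{5}$$
The gap $G=|\widehat{\mathcal R}-\mathcal R|$ is $2\Lambda$-Lipschitz. For each fixed $\theta$, McDiarmid's inequality gives $\mathbb P(G(\theta)\ge t)\le2e^{-2mt^2/M^2}$.

Fix $s,t>0$. Put $\rho=2\sqrt{\delta/s}$ and $B=\{G\ge t+2\Lambda\rho\}$, so that $B^\rho\subset\{G\ge t\}$. Condition on the validation set, apply Lemma 4.1 with tolerance $2\delta$, and then average over the validation set. For each $w\in\mathcal N$,
$$\mathbb P\big(S_{2\delta}(w)\cap B\ne\emptyset\big)\le e^{\sqrt2s/\sigma}\,\mathbb P\big(G\ge t\text{ on all of }S_0(w)\big).$$
On the right, condition on $\xi$ instead. Then $S_0(w)$ is a fixed nonempty set, and McDiarmid's inequality applies to any one of its points. By (5) and a union bound,
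$$\mathbb P\Big(\sup_{S_\delta(\mathcal W)}G>t+2\Lambda\rho\Big)\le2N(\delta)\exp\Big(\frac{\sqrt2s}\sigma-\frac{2mt^2}{M^2}\Big).$$
Choose $t$ to make the right side equal to $\beta$. Then
$$t+2\Lambda\rho\le M\sqrt{\frac{\ln(2N(\delta)/\beta)}{2m}}+M\sqrt{\frac s{\sigma m}}+4\Lambda\sqrt{\frac\delta s}.$$
Choosing $s$ to equalize the last two terms gives $\mathcal E$.

For the oracle inequality, apply the uniform bound to $\hat\theta$ and to a minimizer of $\mathcal R$ on the compact set $S_0(\mathcal W)$. Substituting the stated $\delta$ gives (3). ∎

## C. Proof of Theorem 4.3

**Part (a).** Tile $\mathbb R^D$ by closed cubes of side $a=\varepsilon/\sqrt D$, with a uniformly random offset. Apply Lemma 4.1 with $s=\sigma$ and tolerance $2\delta$, so that $\rho=2\sqrt{\delta/\sigma}=a/(2D)$. For each offset and each $w$,
$$\sum_C\mathbb P\big(S_{2\delta}(w)\cap C\ne\emptyset\big)\le e^{\sqrt2}\ \mathbb E\,\#\{C:\ S_0(w)\subset(C\cap\Theta)^\rho\}.$$
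Given $\xi$, fix one point of $S_0(w)$. Every cube counted on the right is within $\rho$ of this point. Averaged over the offset, the number of such cubes is at most $(1+2\rho/a)^D\le e$.

Let $E_C$ be the event that $C$ meets $S_\delta(\mathcal W)$. Summing over the net in (5), we find a fixed offset for which
$$\sum_C\mathbb P(E_C)\le e^{1+\sqrt2}N(\delta)\le12N(\delta).\tag{6}$$
The cubes have diameter $\varepsilon$, which proves (a).

**Part (b).** Keep this tiling. Let $C$ be a cube that meets $\Theta$, with center $z$. Put $O=\{\theta\in\Theta:\|\theta-z\|\ge\varepsilon\}$ and
$$\Delta_C(\xi)=\max_{w\in\mathcal W}\Big[\min_{O}\big(\mathcal L(\cdot;w)+p_\xi\big)-\min_{C\cap\Theta}\big(\mathcal L(\cdot;w)+p_\xi\big)\Big],$$
with $\Delta_C=\infty$ if $O$ is empty.

If $\Delta_C>2\tau$, then by (1) the bracket exceeds $\tau$ at some $w_0\in\mathcal W_0$. So $S_\tau(w_0)$ avoids $O$ and lies within $2\varepsilon$ of every point of $C$. It therefore suffices to bound the total probability of the events
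$$U_C=\{C\text{ meets }S_0(\mathcal W)\ \text{ and }\ \Delta_C\le2\tau\}.$$
On $U_C$ we have $0\le\Delta_C\le2\tau$.

By (4), shifting $\xi$ by $s(z,1)$ adds $\frac s2\|\theta-z\|^2$ to every objective, up to a constant. This term is at most $s\varepsilon^2/8$ on $C$ and at least $s\varepsilon^2/2$ on $O$. There are two consequences:

1. $\Delta_C$ increases by at least $3s\varepsilon^2/8$.
2. An exact minimizer in $C$ remains an $s\varepsilon^2/8$-minimizer.

Let $J=\lceil33N(\delta)/\beta\rceil$ and $s_0=8\tau/\varepsilon^2$. Consider the translates $U_C+js_0(z,1)$ for $0\le j<J$. They are disjoint, because each step raises $\Delta_C$ by at least $3\tau$. They lie in $E_C$, because $Js_0\varepsilon^2/8=\delta$.

Also $Js_0=\sigma/(2D^3)$ and $\|(z,1)\|\le2$. Each shift therefore has length at most $\sigma$, and each translate has probability at least $\mathbb P(U_C)/e$. It follows that $\mathbb P(U_C)\le e\,\mathbb P(E_C)/J$. By (6),
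$$\sum_C\mathbb P(U_C)\le\frac{12eN(\delta)}J\le\beta.\qquad∎$$

## D. Proof of Lemma 5.1

We use Assouad's argument. Put $\nu=\frac18\min\{1,\sqrt{d/m}\}$. For $b\in\{0,1\}^d$, let $P_b$ choose $x_j$ uniformly and give it the label $b_j$ with probability $\frac12+\nu$.

Condition on a perturbation for which the search shatters the inputs. The excess risk under $P_b$ is then
$$\frac{2\nu}d\sum_{j=1}^d|f_{\hat\theta}(x_j)-b_j|.$$
If $b$ and $b'$ differ in one coordinate, then $\mathrm{KL}(P_b^m\|P_{b'}^m)\le16\nu^2m/d\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniform $b$, each summand has mean at least $1/4$, and the mean excess risk is at least $\nu/2$. Average over the perturbation and choose the worst $b$. ∎

## E. Proof of Theorem 5.2

We use the dual description of weight-decayed ReLU networks through zonotopes (Bach, 2017). The weights will prescribe the $k$ farthest vertices of a zonotope, and these vertices will be the neurons. Outputs in this section are unclipped until the last step.

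**The training set.** Let $P=d+2k+2$. Write vectors of $\mathbb R^P$ as $v=(a_0,\dots,a_k,\ c_0,\dots,c_k,\ z_1,\dots,z_d)$. Define a symmetric matrix $Q$ by
$$v^\top Qv=\sum_{j=0}^ka_jc_j-\Big(\sum_{j=1}^ka_j+(k-2)a_0\Big)^2-\Big(\sum_{j=0}^kc_j-2a_0-\sum_{i=1}^d2^{-i}(z_i+a_0)\Big)^2.$$
Put $\kappa=1/(4k\sqrt P\,\|Q\|)$, $X=(I+\kappa Q)^{1/2}$ and $L=12k^2\sqrt P$. Let $x_e$ be the column of $X$ for the coordinate $e$. The training inputs, all with label $+1$, are
$$x_{a_0};\qquad Lx_{a_j},\ -x_{a_j}\ \ (1\le j\le k);\qquad\pm x_{z_i}\ \ (1\le i\le d);\qquad\pm x_{c_j}\ \ (0\le j\le k).$$
We call the inputs $Lx_{a_j}$ *long*. For $0\le j\le k$, the pair $\pm x_{c_j}$ forms group $j$. All other inputs form one further group.

**The farthest vertices.** Fix target patterns $b^1,\dots,b^k\in\{0,1\}^d$. Set
$$\alpha_j=1+\sum_{i=1}^d2^{-i}b^j_i\quad(1\le j\le k),\qquad\alpha_0=\sum_{j=1}^k\alpha_j.$$
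Let $V$ consist of the vectors with $a_0\in\{0,1\}$, $a_j=\pm1$ for $j\ge1$, $c_j=\pm\alpha_j$ and $z_i=\pm1$. Every $v\in V$ has $\|v\|_\infty\le2k$. The choice of $\kappa$ thus gives
$$|\langle Xv,x_e\rangle-v_e|\le\tfrac12\qquad\text{for every coordinate }e.\tag{7}$$

We maximize $\|Xv\|^2=\|v\|^2+\kappa v^\top Qv$ over $V$. The first term is maximal exactly when $a_0=1$. For the second, $v^\top Qv\le\sum_{j=0}^k\alpha_j$. Equality holds exactly when $a_0=1$, $c_j=\alpha_ja_j$ for all $j$, and both squares vanish.

The first square vanishes when exactly one of $a_1,\dots,a_k$ is positive, say $a_j$. In that case $\sum_lc_l=2\alpha_j$, and the second square vanishes exactly when $z=2b^j-\mathbf 1$. So there are exactly $k$ maximizers $v^1,\dots,v^k$. Their common value $\Gamma=\|Xv^j\|$ satisfies $\|v^j\|\le\Gamma\le3k\sqrt P$.

**The weights.** Give group $j$ the weight $\alpha_j/\Gamma$, and give the remaining group the weight $1/\Gamma$. These lie in $[0,1]$. Enumerate the training inputs as $\tilde x_1,\dots,\tilde x_n$. Put $\mu_i=w_i/L$ for long inputs and $\mu_i=w_i$ otherwise. Then
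$$h(u):=\sum_i\mu_i[\langle u,\tilde x_i\rangle]_+=\frac1\Gamma\max_{v\in V}\langle u,Xv\rangle.$$
Thus $0\le h(u)\le\|u\|$. For $u\ne0$, we have $h(u)=\|u\|$ exactly when $u$ is a positive multiple of some $Xv^j$.

**The minimizers.** For all $t$, we have $w_i[1-t]_+\ge\mu_i(1-t)$. Equality means $t=1$ for a long input and $t\le1$ for any other input. Hence
$$n\mathcal L(\theta;w)\ge\sum_i\mu_i+\sum_{l=1}^k\Big(\frac{\omega_l^2+\|u_l\|^2}2-\omega_lh(u_l)\Big)\ge\sum_i\mu_i.\tag{8}$$
Equality in the second step requires each nonzero neuron to have $\omega_l=\|u_l\|$ and to point along some $Xv^j$. The network is then
$$f(x)=\sum_{j=1}^kt_j[\langle Xv^j,x\rangle]_+,\qquad t_j\ge0.$$
By (7), only term $j$ is active at $Lx_{a_j}$. Equality in the first step of (8) therefore forces
$$t_j=\frac1{L\langle Xv^j,x_{a_j}\rangle}\in\Big[\frac2{3L},\frac2L\Big].$$
With these coefficients, the output at every other training input is at most $k(2/L)(2k+\frac12)<1$. So this network attains equality in (8), and every minimizer computes it. Every minimizer also has $\|\theta\|^2=2\Gamma\sum_jt_j\le4k\Gamma/L\le1$.

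**The shattered inputs.** Let $\mathbf e_e$ denote coordinate vectors. For $1\le j\le k$ and $1\le i\le d$, let
$$x^{j,i}=\frac{3L}2X^{-1}(\mathbf e_{a_j}+\mathbf e_{z_i}-\mathbf e_{a_0}).$$
These inputs do not depend on the target patterns. The product $\langle Xv^l,x^{j,i}\rangle$ is negative for $l\ne j$, and it equals $\frac{3L}2(2b^j_i-1)$ for $l=j$. So $f(x^{j,i})=0$ if $b^j_i=0$, and $f(x^{j,i})\ge1$ otherwise. After clipping, all $2^{kd}$ patterns occur.

Finally, $\|\kappa Q\|\le1/2$, so all inputs have norm $O(L)$. Since $d\ge k$, we also have $D\le6kd$. ∎

## F. Proof of Theorem 5.3

We build a random problem independently of $p$. It subsamples the models at a random scale, in the manner of Valiant & Vazirani (1986).

Put $d=kb$, $H=2^{6d}$ and $J=\lfloor D/(6d)\rfloor$, so that $J\ge D/(12d)$. Let $T=\{0,2^{-b},\dots,1-2^{-b}\}^k$, which has $2^d$ elements. Draw $j$ uniformly from $\{0,\dots,J-1\}$ and set $a=H^j$. Independently for each $\theta\in\Theta$, draw a uniform *location* $t(\theta)\in T$. Independently of the locations, declare each $\theta$ *active* with probability $1/(10a)$.

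On training input $i$, the model predicts $t_i(\theta)$ and the label is 1, so $\ell_i(\theta)=1-t_i(\theta)$. On $d$ further inputs, the model predicts the $d$ binary digits of $t(\theta)$. The regularizer is
$$r(\theta)=\frac{\|t(\theta)\|^2}{2k}+(20\eta+1)\mathbf 1\{\theta\text{ is inactive}\}.$$
Up to a term depending only on $w$, the perturbed objective is
$$\frac{\|t(\theta)-w\|^2}{2k}+(20\eta+1)\mathbf 1\{\theta\text{ is inactive}\}+p(\theta).\tag{9}$$

Order the models so that $p_{(1)}\le\dots\le p_{(2^D)}$, and note that $Ha\le2^D$. Each of the following events fails with probability at most $1/10$.

1. *None of the first $a$ models is active.* This follows from a union bound.
2. *Every location has an active model among the first $Ha$.* The failure probability is at most $2^d\exp(-2^{5d}/10)\le1/10$.
3. *We have $p_{(Ha)}-p_{(a)}<4^{-b}/(2k)$.* The differences telescope over $j$, so their mean is at most $2\eta/J$. By Markov's inequality, the failure probability is at most $4\eta k4^b/J\le48\eta k^2b4^b/D\le1/10$.
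4. *We have $\max p-\min p<20\eta+1$.* This also follows from Markov's inequality.

Suppose that all four events hold, and take $w\in T$. By event 2, the minimum of (9) is at most $p_{(Ha)}$. By event 4, every inactive model has a larger value. By events 1 and 3, every active model with $t(\theta)\ne w$ has value at least
$$4^{-b}/(2k)+p_{(a)}>p_{(Ha)}.$$
So every minimizer has $t(\theta)=w$, and the search shatters the $d$ inputs.

This happens with probability at least $3/5$ over the problem and $p$. Hence some fixed problem achieves probability at least $1/2$ over $p$. ∎

## G. Future Directions

We do not know whether the exponent $k^2$ in the number of inner solves can be reduced to $k$. It is also open which practical training procedures satisfy an analogue of Lemma 4.1 without reaching a near-global minimum. Finally, unrestricted per-sample weights have $k=n$, so (3) is informative only when the validation set is larger than the training set. Guarantees for such weights with a small validation set need further assumptions.
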